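# A STRONGLY POLYNOMIAL PIVOT RULE FOR LINEAR SINGLE COMMODITY TRADE EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

Glassey's tree growing algorithm computes the equilibrium of one commodity traded among N regions, with linear supply and demand and constant unit transportation costs, by opening one profitable route at a time. We give a rule for choosing the route under which exact equilibrium is reached, from any starting coalition structure, in a number of pivots bounded by a polynomial in N alone. The rule uses only prices, transportation costs and the set of routes in use. The original algorithm always opens a most profitable route between two coalitions. We show that, under this restriction, exponentially many pivots can be unavoidable from a structure that the algorithm itself reaches.

*Key words:* Network Flows, Equilibrium Trade, Quadratic Programming, Active Set Methods, Strongly Polynomial Algorithms.

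## 1. Introduction

Consider N regional markets for one commodity, joined by routes with constant unit costs. Supply and demand in each market are linear in the local price. A route is profitable if the price difference between its ends exceeds its cost. Trade is in equilibrium when no route is profitable and no route in use makes a loss.

Samuelson [11] showed that equilibrium maximizes a net social payoff, and Takayama and Judge [12] treated the linear case as a quadratic program. Glassey [4] solved this program by maintaining a forest of active routes, whose trees he called coalitions. Each cycle of his algorithm, which we call a pivot, increases shipments on one profitable route until the profit is gone, and coalitions merge and split as the markets adjust. He proved that the process is finite and suggested that it should be efficient.

The pivot is not special to trade models. Apart from ties, it is an iteration of the Goldfarb–Idnani method [6] applied to the dual program. With zero costs it is an iteration of the Lawson–Hanson method [8]. The model includes weighted isotonic regression on a partial order, weighted Lipschitz regression, and optimal transport with weighted quadratic penalties on the marginals.

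Végh [14] solves such quadratic flow problems in strongly polynomial time, but by scaling rather than pivoting. For the Lawson–Hanson method, Fujishige, Kitahara and Végh [3] prove a bound polynomial in the dimension and in condition measures of the matrix, which here depend on the slopes of the regional curves. Agazzotti, Chambolle and Royer [1] adapt the network simplex method to unbalanced transport and give complexity bounds for quadratic penalties. For general matrices, Disser and Mosis [2] show that the Lawson–Hanson method is exponential, and that a polynomial rule for the related method of Wolfe would give one for the simplex method. For networks with *fixed* supplies, a strongly polynomial primal simplex rule was found by Orlin [9]. We know of no polynomial bound for Glassey's pivot that holds for arbitrary slopes and starting points.

Our purpose is to prove such a bound. Theorem 2 gives a rule that needs $O(m^5N^{13}\log^4N)$ pivots from any starting coalition structure. It applies to every connected network with $m$ routes and no directed cycle of negative cost. The exponents are large, and the point of the bound is that it does not involve the data. The rule may open any profitable route, whereas Glassey takes a most profitable route between two coalitions. Theorem 1 shows that this freedom is necessary: without it, $2^{N/2-3}$ pivots can be forced from a suitable structure.

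We borrow Orlin's premultipliers, the arc fixing of Tardos [13] and of Goldberg and Tarjan [5], and a counting lemma of Goemans (see [10]). The lower bound is built on Zadeh's network [15]. The new difficulty is that supplies are not fixed. A pivot changes net imports throughout two coalitions and may close routes anywhere in them. We deal with this by treating each price as fixed until it is seen to move, and then charging the resulting errors to the payoff gained (Lemma 5).

## 2. Equilibrium conditions and pivots

The routes are the $m$ arcs of a connected directed graph on $N\ge2$ nodes, without parallel arcs. Arc $f$ has cost $c_f$, and no directed cycle has negative cost. A flow $x\ge0$ determines net imports $y_i$ and prices

$$p_i=a_i-b_iy_i,\qquad b_i>0.$$

We write $\beta_i=1/b_i$, $\beta(C)=\sum_{i\in C}\beta_i$ and $\|q\|^2=\sum_i\beta_iq_i^2$.

For a node vector $\pi$, the *reduced cost* of $f=(k,l)$ is $c^\pi_f=c_f+\pi_k-\pi_l$. The *profit* of $f$ is $-c^p_f$. Paths and loops may traverse arcs forward or backward, and the cost of a backward arc is counted with a minus sign. The reduced cost of a loop equals its cost.

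The equilibrium conditions are

$$c^p\ge0,\qquad c^p\cdot x=0. \tag{1}$$

They are the optimality conditions for maximizing

$$z(x)=\sum_i\left(a_iy_i-\tfrac12b_iy_i^2\right)-c\cdot x$$

over $x\ge0$. The dual minimizes $\frac12\|p-a\|^2$ subject to $c^p\ge0$. It is feasible, so an equilibrium exists. We fix one, $x^*$, with imports $y^*$ and prices $p^*$. The gradient of $z$ is $-c^p$, so any two flows satisfy

$$z(x')-z(x)=c^{p'}\cdot(x-x')+\tfrac12\|p-p'\|^2. \tag{2}$$

In particular, the *gap* of $x$ is

$$g(x)=z(x^*)-z(x)=c^{p^*}\cdot x+\tfrac12\|p-p^*\|^2. \tag{3}$$

An arc is *active* if its flow is positive. A *coalition structure*, or *state*, is a flow whose active arcs form a forest and have zero profit. The trees of the forest, including isolated nodes, are its *coalitions*. Autarky, $x=0$, is a state.

Net imports sum to zero over a coalition $C$. If $c(j,i)$ is the cost of the tree path from $j$ to $i$, it follows that

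$$\beta(C)\,p_i=\sum_{j\in C}\beta_j\,\bigl(a_j+c(j,i)\bigr),\qquad i\in C. \tag{4}$$

Thus a state is determined by its forest.

A *pivot* on a profitable arc $e=(k,l)$ has two parts.

(A) If $k$ and $l$ are in the same coalition, send flow along $e$ and back through the tree until some arc becomes inactive. The loop has negative cost, so it has a backward arc. Prices do not change.

(B) Let $E$ and $I$ be the trees of active arcs, excluding $e$, that contain $k$ and $l$. Increase $x_e$ continuously. An increase of $h$ raises all prices in $E$ by $h/\beta(E)$ and lowers all prices in $I$ by $h/\beta(I)$. The extra flow is collected through $E$ toward $k$ and distributed through $I$ away from $l$. Whenever an arc becomes inactive, $E$ or $I$ shrinks accordingly. Stop when $e$ has zero profit.

Part (B) is Steps 2a–2c of Algorithm A1 in [4]. Part (A), which is not described there, is the usual simplex exchange. The result of a pivot is again a state.

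**Lemma 1.** *Let a pivot on $(k,l)$ lead from $x$ to $x'$. An arc can lose flow only if it lies in the coalition of $k$ and points away from $k$, or lies in the coalition of $l$ and points toward $l$. Moreover,*

$$z(x')-z(x)\ge\tfrac12\|p'-p\|^2>0. \tag{5}$$

**Proof.** The first assertion follows from the directions of flow in (A) and (B). From the moment an arc becomes inactive, its tail is outside $I$ and its head is outside $E$. Its reduced cost is then zero and cannot decrease during the rest of the pivot. Hence $c^{p'}\cdot x\ge0$. Since $c^{p'}\cdot x'=0$ and $p'\ne p$, (2) gives (5). ∎

Algorithm A1 starts from autarky. Its Step 1 selects any profitable arc. Its Step 2 replaces that arc by a most profitable arc from the coalition of the tail to the coalition of the head, and pivots on it.

## 3. A bad case for the original algorithm

We begin with a form of Zadeh's transportation problem [15]. There are exporters $u_1,\dots,u_n$ and importers $v_1,\dots,v_n$. Each of $u_k,v_k$ can handle at most $r_k$ units, where $r_1=1$ and $r_k=2^{k-2}$ for $k\ge2$. Arc $(u_1,v_1)$ costs 0. For $j<k$, arcs $(u_j,v_k)$ and $(u_k,v_j)$ cost $2^{k-1}-1$. Let $\varphi_n(\lambda)$ be the least cost of shipping a total of $\lambda$.

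**Lemma 2.** *The function $\varphi_n$ has slope $2j$ on $[j,j+1]$, for $j=0,\dots,2^{n-1}-1$.*

**Proof.** This is clear for $n=1$. For $n\ge2$ put $\Lambda=r_n=r_1+\dots+r_{n-1}$. If $\mu$ units are shipped among the earlier nodes, the arcs at $u_n$ and $v_n$ can carry up to $2(\Lambda-\mu)$ more. Their unit cost $2\Lambda-1$ exceeds every slope of $\varphi_{n-1}$, so the best choice is $\mu=\min(\lambda,2\Lambda-\lambda)$. Thus $\varphi_n=\varphi_{n-1}$ on $[0,\Lambda]$, and on $[\Lambda,2\Lambda]$

$$\varphi_n(\lambda)=\varphi_{n-1}(2\Lambda-\lambda)+2(2\Lambda-1)(\lambda-\Lambda).$$

The assertion follows by induction. ∎

Increase the $2n$ bounds slightly, to rational values $\rho(u_k),\rho(v_k)$ of which no nontrivial combination with coefficients $0,\pm1,\pm2$ vanishes. By continuity and convexity, the perturbed cost function $\varphi$ still has at least $2^{n-1}$ distinct slopes.

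Add four nodes $s,s',t,t'$ and *auxiliary* arcs $(u_k,s)$, $(t,v_k)$, $(s',s)$, $(t,t')$ of cost zero. Let $M$ be one more than the sum of all costs. For small $\tau>0$, define the markets as follows.

| node | $u_k$ | $v_k$ | $s$ | $t$ | $s'$ | $t'$ |
|---|---|---|---|---|---|---|
| $\beta$ | $\tau$ | $\tau$ | $1$ | $1$ | $\tau^{-4}$ | $\tau^{-4}$ |
| $a$ | $-\rho(u_k)/\tau$ | $\rho(v_k)/\tau$ | $\tau^{-2}$ | $-\tau^{-2}$ | $0$ | $M$ |

Give all other ordered pairs one common cost, exceeding $M$ and every price difference in the finitely many states of the listed network. These arcs are never profitable. No node has both an entering and a leaving listed arc, so the triangle inequality holds. Adding a constant to all $a_i$ makes them positive without affecting any pivot. The instance therefore meets the assumptions of [4], with asymmetric costs.

**Theorem 1.** *Let $N=2n+4$ and let $\tau$ be sufficiently small. If Algorithm A1 always selects a most profitable arc, then after $N-2$ pivots it reaches a state from which it needs at least $2^{N/2-3}$ further pivots, whatever choices are subsequently made in its Step 1.*

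**Proof.** All estimates are for $\tau\to0$ with the other data fixed.

The profit of an arc $(u_j,v_k)$ is always $O(\tau^{-1})$. Until $(s',s)$ is opened, $p_s$ is asymptotic to $\tau^{-2}$, and every unopened arc $(u_k,s)$ is more profitable than $(s',s)$. The corresponding statements hold at $t$. An opened arc $(u_k,s)$ carries $\rho(u_k)+\tau p_s$ with $p_s>0$, and an opened arc $(t,v_k)$ carries $\rho(v_k)-\tau p_t$ with $p_t<M$. Hence the first $2n+2$ pivots open the auxiliary arcs and close none.

There are now exactly two coalitions, $A\ni s,s'$ and $B\ni t,t'$. In any such state, (4) gives $p_s=O(\tau)$ and $p_t=M+O(\tau)$, and all prices are bounded. Apart from $(s',s)$ and $(t,t')$, each active flow is within $O(\tau)$ of a *limit flow*, a signed sum of the $\rho$'s over a subtree. By the choice of $\rho$, the limit flows are positive and distinct. They form a shipping plan for the transportation problem, in which the arcs $(u_k,s)$ and $(t,v_k)$ carry the unused amounts.

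Consider a pivot on an arc $e$ from $A$ to $B$. At first, all but $O(\tau)$ of the extra flow follows the path from $s'$ through $e$ to $t'$. This continues until the backward arc of least limit flow on that path becomes inactive. One of $E,I$ then contains only nodes with $\beta_i=\tau$. The remaining profit disappears after a further flow of $O(\tau)$, so no second arc closes. We again have two coalitions of the same form, and the plan has been augmented along one path from $s$ to $t$.

For a number $\ell$, let $\pi^\ell$ equal $p-p_s$ on $A$ and $p-p_t+\ell$ on $B$. We claim that $c^{\pi^\ell}\ge0$ on the listed arcs for some $\ell\le M-1$. Initially this holds with $\ell=0$.

Suppose it holds. Since $p_t-p_s>M-1$, the profitable arcs are exactly the listed arcs from $A$ to $B$. Such an arc $e$ has profit $p_t-p_s-\ell_e$, where $\ell_e\in[\ell,M-1]$ is the cost of the path from $s$ through $e$ to $t$. Step 2 of A1 must choose $e$ with least $\ell_e$. The reduced costs for $\pi^{\ell_e}$ are then nonnegative, and they vanish on $e$ and on both trees. This vector proves the claim for the next state.

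By complementary slackness, the plans before and after this pivot both minimize cost minus $\ell_e\lambda$. Thus $\varphi$ is linear between their totals. The algorithm stops only when no listed arc leads from $A$ to $B$. The plan then minimizes cost minus $\ell\lambda$ for all large $\ell$, so $\lambda$ is maximal. Since $\lambda$ starts at zero, there is at least one pivot for each slope of $\varphi$. ∎

## 4. A strongly polynomial algorithm

We now allow a pivot on any profitable arc. The algorithm runs in *rounds*, each divided into *phases*.

Let $\theta$ be the prices at the start of a round. Introduce a fictitious node 0 with $p_0=0$. Give each region $i$ two *anchors*: an arc $(0,i)$ of cost $\theta_i$ and an arc $(i,0)$ of cost $-\theta_i$. Anchors never carry flow. Their reduced costs at the current prices are $\pm(p_i-\theta_i)$.

During the round we keep a shrinking set $R$ of arcs and anchors, which always contains the active arcs. A loop is *residual* if its forward arcs are in $R$ and its backward arcs are active. Labels $\pi$ on the $N+1$ nodes are *$\varepsilon$-valid* if

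$$c^\pi_f\ge-\varepsilon\quad(f\in R),\qquad c^\pi_f\le\varepsilon\quad(f\text{ active}).$$

Such labels exist exactly when every residual loop has mean cost at least $-\varepsilon$, and they can be taken to be shortest path distances [5]. The minimum mean is computable in strongly polynomial time [7].

Within a phase we also keep a rooted forest $H\subseteq R$ on the $N+1$ nodes, with two properties:

(P1) $H$ contains every active arc.

(P2) Every arc of $H$, traversed toward its root, has reduced cost at most zero with respect to $\pi$.

Property (P2) is Orlin's premultiplier condition [9]. The labels and the forest $H$ are only bookkeeping. The flow changes only through the pivots of Step 4b.

**Algorithm A3**

*Step 0 (start a round).* If no route is profitable, stop. Otherwise set $\theta=p$ and let $R$ consist of all arcs and all anchors.

*Step 1 (start a phase).* If no residual loop has negative cost, end the round and go to Step 0. Otherwise let $-\varepsilon$ be the minimum mean cost of a residual loop, and compute $\varepsilon$-valid labels $\pi$. Delete from $R$ every arc with $c^\pi_f>N\varepsilon$.

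*Step 2.* In each coalition keep the label of one node, and reset the others so that $c^\pi_f=0$ on active arcs. Let $H$ be the active forest, rooted arbitrarily. Unmark all nodes.

*Step 3.* If all nodes are marked, go to Step 1. Let $j$ be the unmarked node of least index. Let $S$ be the set of nodes in its tree whose path to the root has reduced cost zero.

(a) If some $e=(k,l)\in R$ has $k\in S$ and $c^\pi_e\le-\varepsilon/2$, go to Step 4.

(b) Otherwise mark all nodes of $S$. If $j$ is still unmarked, lower the labels on $S$ uniformly until $S$ grows or an arc as in (a) appears. Repeat Step 3.

*Step 4.* Make $k$ the root of its tree and add $e$ to $H$. If $l$ was in another tree, keep the root of that tree and go to Step 3. Otherwise $H$ contains one loop $Z$, which we direct along $e$. Repeatedly apply the first of the following cases that holds.

(a) Some backward arc of $Z$ is inactive. Remove it from $H$ and go to Step 3.

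(b) Some forward arc of $Z$, other than an anchor, is profitable. Pivot on it.

(c) The loop $Z$ contains an anchor of a region $i$ with $|p_i-\theta_i|\ge\varepsilon/4$. *Release* $i$: remove its anchors from $R$ and $H$. Go to Step 3.

In (a) and (c), the node at which $Z$ enters the removed arc becomes the root.

### Notes on computational details

*Step 1.* No active arc is deleted. No anchor is deleted either, since anchors occur in opposite pairs. After this step,

$$|c^\pi_f|\le N\varepsilon\ \text{ for all }f\in R,\qquad |c^\pi_f|\le\varepsilon\ \text{ for anchors in }R. \tag{6}$$

*Step 2.* Each label changes by at most $(N-1)\varepsilon$. Afterward $|c^\pi_f|\le3N\varepsilon$ on $R$, and (P1) and (P2) hold.

*Step 3.* By (P2), $S$ is a subtree containing the root, and its arcs have reduced cost zero. Any node of $S$ can therefore be made the root. Lowering the labels on $S$ raises the reduced costs of the tree arcs traversed into $S$. It stops no later than when one of them reaches zero, so (P2) is preserved. An arc of $H$ with tail in $S$ has nonnegative reduced cost, so the arc found in (a) is not already in $H$.

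*Step 4.* By (P2), $Z$ has cost at most $-\varepsilon/2$. Evaluate this cost using the prices $p$. If neither (a) nor (b) holds, the backward arcs contribute zero and the forward routes contribute nonnegative amounts. The loop has at most two anchors, so one contributes at most $-\varepsilon/4$, and (c) holds. Every arc of $Z$ has nonpositive reduced cost with respect to $\pi$ in the direction of $Z$, and the removed arc is inactive. Hence (P1) and (P2) hold on return to Step 3.

**Lemma 3.** *A phase makes $O(mN^3)$ pivots and ends with $(\varepsilon/2)$-valid labels.*

**Proof.** We first show that one execution of Step 4 makes at most $N$ pivots. Consider a pivot on a forward arc $f=(k',l')$ of $Z$. The graph $H-f$ is a forest containing the active forest, and $Z-f$ is its path from $l'$ to $k'$. Every other forward arc of $Z$ therefore points toward $k'$ and away from $l'$. By Lemma 1 it loses no flow. Each pivot thus increases the number of active forward arcs of $Z$.

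Next we bound the labels. Suppose the label of $k$ has just been lowered. The unmarked node $j$ is in the same tree, and its label has never been lowered. The tree path from $j$ to $k$ now has reduced cost at most zero. It has at most $N$ arcs, all in $R$, so just after Step 2 its reduced cost was at least $-3N^2\varepsilon$. The difference is the total lowering of $\pi_k$, which is therefore at most $3N^2\varepsilon$.

An arc $(k,l)$ enters $H$ with reduced cost at most $-\varepsilon/2$. If it leaves in Step 4a, it is backward on $Z$, so its reduced cost is nonnegative. It cannot enter again until $\pi_k$ has fallen by $\varepsilon/2$. An arc removed in Step 4c does not return. Hence Step 4 is executed at most $(m+2N)(6N^2+1)$ times, which proves the pivot bound.

Each execution of Step 3b marks $j$, enlarges $S$, or is followed by Step 4. So the phase ends after polynomially many steps.

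Finally, every marked node $k$ has two properties:

- Each arc of $R$ leaving $k$ has reduced cost at least $-\varepsilon/2$.
- If $k$ has a parent in $H$, the traversal from $k$ to its parent has reduced cost at least $-\varepsilon/2$.

Both hold when $k$ is marked. The stopping rule in Step 3b preserves the first. Lowering labels never decreases the reduced cost of a traversal to a parent. A new parent arc either comes from moving the root, and has reduced cost zero, or is an arc of $R$ leaving $k$. So the second is preserved too. When all nodes are marked, these properties with (P1) and (P2) give $(\varepsilon/2)$-validity. ∎

**Lemma 4.** *A round makes at most $T=O(m^2N^3\log N)$ pivots.*

**Proof.** By Lemma 3, $\varepsilon$ at least halves from one phase to the next. Take a residual loop of mean cost $-\varepsilon$ at the start of a phase. If all its arcs are still in $R$ after Step 1 of the phase $r$ phases later, then (6) gives $\varepsilon\le N\varepsilon/2^r$. So $R$ loses an arc in every $O(\log N)$ consecutive phases, and there are $O(m\log N)$ phases. ∎

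A round need not end in equilibrium, because it has discarded arcs and released regions. The next lemma shows that these omissions can matter only if the payoff has already risen substantially.

**Lemma 5.** *A round that starts with gap $g$ increases $z$ by at least $g/(1+20N^4T)$.*

**Proof.** Let $x^0$ and $x^1$ be the first and last states of the round, and put $\Gamma=z(x^1)-z(x^0)$. Let $w_i$ be the sum, over the pivots of the round, of the absolute changes in $p_i$. By the Cauchy–Schwarz inequality and (5),

$$\|w\|^2\le2T\Gamma. \tag{7}$$

If $i$ is released in a phase with parameter $\varepsilon$, then $\varepsilon\le4w_i$.

Put $d=\|p^*-\theta\|$. Since $c^\theta\cdot x^0=0$, identity (2) with $x'=x^0$ gives

$$c^\theta\cdot x^*=-g-\tfrac12d^2,\qquad c^\theta\cdot x^1\ge-\Gamma-\tfrac12\|w\|^2. \tag{8}$$

We compare these quantities by transforming $x^*$ into $x^1$ as the round proceeds. We maintain a flow $\xi\ge0$ supported on the routes in $R$, starting with $\xi=x^*$.

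At each visit to Step 1, before any deletion, decompose $\xi-x$ conformally into weighted simple paths and loops, where $x$ is the current state. The forward arcs of these pieces have $\xi_f>x_f$, so they belong to $R$. The backward arcs have $x_f>\xi_f$, so they are active. The paths with an end at $i$ have total weight $|y_i(\xi)-y_i(x)|$.

Subtract from $\xi$ every piece that contains an arc about to be deleted. The new $\xi$ lies coordinatewise between $x$ and the old $\xi$, and it vanishes on the deleted arcs. At the last visit to Step 1, subtract all the pieces, so that $\xi=x^1$.

We claim that every subtracted loop $Q$ has $c^\theta(Q)\ge0$, and that every subtracted path $Q$ from $i$ to $j$ has

$$c^\theta(Q)\ge-4N^2(w_i+w_j). \tag{9}$$

Adding the anchors $(0,i)$ and $(j,0)$ closes such a path into a loop of cost exactly $c^\theta(Q)$. There are two cases.

*Case 1: $Q$ is a loop, or neither end of $Q$ has been released.* Then $Q$ or its closure is a residual loop with at most $N+1$ arcs. At the last visit to Step 1, every residual loop has nonnegative cost. At an earlier visit, the loop contains an arc about to be deleted. That arc is inactive, hence forward, and has reduced cost above $N\varepsilon$. Each other arc contributes at least $-\varepsilon$, so the cost is positive.

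*Case 2: an end of $Q$ has been released.* Take the first phase in which $i$ or $j$ was released, and let $\varepsilon$ be its parameter. Just after Step 1 of that phase, both anchors were in $R$. So were all arcs of $Q$, because $R$ only shrinks. By (6),

$$|c^\theta(Q)|\le(N-1)N\varepsilon+2\varepsilon\le N^2\varepsilon\le4N^2(w_i+w_j).$$

This proves the claim.

Let $\mu_i$ be the total weight, over the round, of the subtracted paths with an end at $i$. The quantity $|y_i(\xi)-y_i(x)|$ starts at $\beta_i|p_i^*-\theta_i|$. Subtractions decrease it by $\mu_i$ in total, and pivots increase it by at most $\beta_iw_i$ in total. Therefore

$$\mu_i\le\beta_i\bigl(|p_i^*-\theta_i|+w_i\bigr).$$

By (9) and the Cauchy–Schwarz inequality,

$$c^\theta\cdot x^1-c^\theta\cdot x^*\le4N^2\sum_iw_i\mu_i\le4N^2\bigl(d\,\|w\|+\|w\|^2\bigr).$$

Combine this with (8), and use $4N^2d\,\|w\|-\frac12d^2\le8N^4\|w\|^2$. We obtain

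$$g\le\Gamma+\left(\tfrac12+4N^2+8N^4\right)\|w\|^2\le\Gamma+10N^4\|w\|^2.$$

Now (7) gives $g\le(1+20N^4T)\,\Gamma$. ∎

The gap therefore falls geometrically, at a rate independent of the data. It remains to show that the gaps of states occupy few orders of magnitude.

**Lemma 6.** *A sequence of states with positive gaps, each at most $1/(4N^2)$ times the preceding one, has length $O(mN^3\log N)$.*

**Proof.** For a coalition $C$ of a state $x$, put

$$G_C=\sum_{i\in C}y_i^*(p_i-p_i^*).$$

We have $y_i^*=y_i+\beta_i(p_i-p_i^*)$, and $p_l-p_k=c_f$ on each active arc $f=(k,l)$. Hence

$$G_C=\sum_{f\text{ active in }C}c_f^{p^*}x_f+\sum_{i\in C}\beta_i(p_i-p_i^*)^2\ge0.$$

By (3), the sum of the $G_C$ lies between $g(x)$ and $2g(x)$.

Choose $C$ with largest $G_C$, let $h$ be a node of largest $\beta_h$ in $C$, and put $X=\beta(C)G_C$. Then

$$\beta_h\,g(x)/N\le X\le2N\beta_h\,g(x). \tag{10}$$

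By (4),

$$X=\sum_{i,j\in C}y_i^*\beta_j\bigl(a_j-p_i^*+c(j,i)\bigr).$$

So $X$ is a combination, with coefficients $0,\pm1$, of the $K=N^2(m+1)$ numbers $y_i^*\beta_j(a_j-p_i^*)$ and $y_i^*\beta_jc_f$. These numbers do not depend on the state.

The rest is Goemans's lemma [10], whose short proof we include. Suppose $q$ states of the sequence have the same node $h$. By (10), their values of $X$ are positive and fall by a factor of at least two each time. The $2^q$ subset sums of these values are therefore distinct. Each is a combination of the $K$ fixed numbers with integer coefficients in $[-q,q]$. Hence $2^q\le(2q+1)^K$, and $q=O(K\log K)$. There are $N$ choices of $h$. ∎

We can now state the main result.

**Theorem 2.** *For arbitrary $a_i$, arbitrary $b_i>0$, and costs with no negative directed cycle, Algorithm A3 reaches an exact equilibrium from any state in $O(m^5N^{13}\log^4N)$ pivots. Every pivot increases $z$. The choice of arcs uses only the costs and the observed prices and active arcs, and the whole algorithm is strongly polynomial.*

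**Proof.** By Lemma 5, $O(N^4T\log N)$ rounds divide the gap by $4N^2$. By Lemma 6, this can happen only $O(mN^3\log N)$ times before the gap is zero. Each round makes at most $T$ pivots, so Lemma 4 gives the stated bound. Every pivot increases $z$ by Lemma 1. Outside the pivots themselves, A3 refers to neither $a$, $b$ nor the sizes of the flows.

The number of steps is polynomial by the proofs of Lemmas 3 and 4, and each takes polynomially many arithmetic operations and comparisons. For rational data, the numbers also have polynomial length. States are given by (4). Each event within a pivot solves one linear equation determined by the current forest. Within a phase, every label is an integer combination of the costs, the $\theta_i$ and $\varepsilon/2$, and it is lowered by at most $3N^2\varepsilon$. ∎

Since Lemma 5 applies to every state, up to $T$ pivots chosen by any other rule may be inserted before each round without changing the order of the bound. The most profitable arc can thus be used in ordinary computation, with A3 as a safeguard. We have not tried to minimize the exponents and have not tested A3 numerically. Lemmas 5 and 6 use the linearity of supply and demand, and we do not know whether Theorem 2 extends to arbitrary monotone curves.
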